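# Exact Conditions for Observer-Based Sampled-Data Stabilisation of Switched Systems with Small Lipschitz Nonlinearities and Dwell-Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stabilisation of nominally linear-affine switched systems by a dwell-time switching law that receives output samples at arbitrary instants, at most $h$ apart. For every positive dwell time and every $h$, with no observability assumption, we give a necessary and sufficient condition for a deterministic law to stabilise the nominal linear system, and we determine the supremal decay rate. The condition involves the subspaces that the sampling can keep hidden. When it holds, any smaller rate is achieved by an observer-based law that tolerates unknown Lipschitz nonlinearities below an explicit threshold. This law yields explicit ultimate bounds and cost estimates under unknown affine terms and measurement noise. Sampling causes no loss of rate below a sharp Nyquist-type bound on $h$. For generic systems with at least two outputs, it causes no loss for any $h$. We also show that the rate certified by the Lyapunov-Metzler design of Katz et al. (2025) can be achieved without measurements, if the admissible Lipschitz constant is divided by $2\sqrt n+1$, where $n$ is the state dimension. In two examples outside the scope of that design, we compute the admissible inter-sampling bounds exactly.

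## 1. Introduction

In a switched system, the choice of the active mode can serve as a control input, and can produce stability even when every mode is unstable (Liberzon, 2003). With full state information, stabilisability of switched linear systems has exact characterisations (Sun and Ge, 2011; Fiacchini and Jungers, 2014; Jungers and Mason, 2017). Tractable sufficient conditions are given by Lyapunov-Metzler inequalities (Geromel and Colaneri, 2006), which have been extended to output feedback (Geromel et al., 2008) and to dwell-time constraints (Russo et al., 2025). Observer-driven switching is studied by Wu and Sun (2013), and sampled state measurements by Hetel and Fridman (2013).

Katz et al. (2025) treat dwell time, aperiodically sampled outputs, unknown affine terms and Lipschitz nonlinearities together. Their Theorem 1 gives exponential stability, or ultimate boundedness, under four hypotheses: every mode is observable; the observer error matrices share a quadratic Lyapunov function; a Lyapunov-Metzler inequality holds; and time-dependent LMIs, which restrict the inter-sampling bound $h$ and the Lipschitz constant $\kappa$, are feasible. These conditions are only sufficient.

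We replace them by a single necessary and sufficient condition, in the setting of Section 2. In Section 3.1, a subspace $K$ is called *hidden* if, under every switching signal, its output vanishes somewhere in every time window of length $h$. Section 3.2 introduces an observer that tracks the directions not yet measured. Theorem 1, in Section 3.3, shows that the nominal linear system can be stabilised by a deterministic law if and only if

> for every hidden subspace $K$ and every vector $x$, some finite switching sequence contracts $K+\mathbb Rx$.

The theorem also gives the supremal decay rate. For $\kappa$ below an explicit threshold, it provides all the types of estimate obtained by Katz et al. (2025), and allows for measurement noise.

Section 4 makes the condition explicit. In Section 4.1, sampling is shown to cost nothing in rate when $h\omega<\pi$, where $\omega$ is the largest imaginary part of an eigenvalue of a mode. In Section 4.2, we show that for generic systems the optimal rate equals the state-feedback rate for all $h$ if there are at least two outputs, and has at most one jump in $h$ if there is one output. Section 4.3 proves that every system covered by Katz et al. (2025) satisfies our condition for all $h$, even with no output. The examples in Section 5 concern systems for which feedback is indispensable. Section 6 compares the results with related work.

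Our conditions are exact in the dwell time, in $h$ and in the rate. They do not determine the largest tolerable $\kappa$.

**Notation.** We write $[\ell]=\{1,\dots,\ell\}$, and $\|\cdot\|$ for the Euclidean norm and its induced norm. The orthogonal projector onto a subspace $K$ is $\mathbb P_K$. The set $\mathrm{Gr}$ of all subspaces of $\mathbb R^n$ is compact for the metric $\|\mathbb P_K-\mathbb P_{K'}\|$. For a matrix $F$, we set $\|F\|_K=\|F\mathbb P_K\|$, so that
$$\|F\xi\|\le\|F\|_K\|\xi\|+\|F\|\operatorname{dist}(\xi,K),\qquad \xi\in\mathbb R^n.\tag{1}$$

## 2. Problem Formulation

Consider the system
$$\begin{aligned}
\dot x(t)&=A_{\sigma(t)}x(t)+\theta b_{\sigma(t)}+f_{\sigma(t)}(x(t)),\qquad x(0)=x_0\in\mathbb R^n,\\
y_k&=D_{i_k}x(s_k)+v_k\in\mathbb R^m,\qquad z(t)=Cx(t),
\end{aligned}\tag{2}$$
with $\theta\in\{0,1\}$. The matrices $A_i,D_i,C$, $i\in[\ell]$, are known, whereas $x_0$, $b_i$, $f_i$ and the noise $v_k$ are not. We set $a=\max_i\|A_i\|$ and $\bar D=\max_i\|D_i\|$. The *nominal* system has $\theta=0$, $f_i\equiv0$ and $v_k\equiv0$.

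**Assumption 1.** Each $f_i$ is globally Lipschitz with constant $\kappa$, and $f_i(0)=0$. Also, $\|b_i\|\le\bar b$ and $\|v_k\|\le\bar v$.

Fix a dwell time $T>0$. A right-continuous piecewise-constant signal $\sigma:[0,\infty)\to[\ell]$ is *admissible* if its switching instants satisfy $t_{j+1}-t_j\ge T$, with $t_0=0$. For $t>0$, let $\sigma[t]=\{\sigma(t^-),\sigma(t)\}$ be the set of modes active at $t$.

The sampling instants satisfy $s_0=0$, $0<s_{k+1}-s_k\le h$ and $s_k\to\infty$. For $k\ge1$, the sample is read through a mode $i_k\in\sigma[s_k]$. Thus, when a sample coincides with a switch, either adjacent mode may be read. The *sampling pattern* $(s_k,i_k)_{k\ge1}$ is otherwise arbitrary, and is not known in advance.

A *switching law* is a deterministic rule of the following kind. It fixes $i_0$ beforehand. On receiving $(s_k,i_k,y_k)$, it chooses an admissible signal $\sigma_k$, the *schedule*, as an arbitrary function of all the data received so far. The schedule is followed until the next sample, for which $i_{k+1}\in\sigma_k[s_{k+1}]$. The next schedule must agree with $\sigma_k$ on $[0,s_{k+1})$, and also at $s_{k+1}$ if $\sigma_k$ switches there. No restriction is placed on memory.

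**Objective 1.** Given $T,h>0$ and $\alpha\ge0$, determine whether some law achieves $\mathrm e^{\alpha t}x(t)\to0$ for the nominal system, for all $x_0$ and all sampling patterns. If so, design an observer $\varphi$ and a law for (2), with explicit bounds on the tolerated $\kappa$, on the transient and on the ultimate size of the state.

**Objective 2.** Bound the difference between the average cost and its computable estimate,
$$J(t)=\frac1t\int_0^t\|z(s)\|^2\,\mathrm ds,\qquad \hat J(t)=\frac1t\int_0^t\|C\varphi(s)\|^2\,\mathrm ds.$$

**Remark 1.** Katz et al. (2025) use the output $D_{\sigma(t)}x(s_k)$, $t\in[s_k,s_{k+1})$. Its values at the instants $s_k$ are samples of the form (2), so our law and its guarantees apply to their model. If the $D_i$ coincide, as in all their examples, the two outputs carry the same information. Otherwise their output may carry more, and we claim necessity for it only under the hypothesis of Theorem 2.

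## 3. Observer-based switching law design

### 3.1 Hidden subspaces

A *word* $w$ is a nonempty finite list of pairs $(j,\tau)$, with $j\in[\ell]$ and $\tau\ge T$. We identify it with the signal that applies each mode $j$ in turn for time $\tau$, and write $|w|$ for its total duration. Concatenations of words respect the dwell time. Every admissible signal has arbitrarily long initial segments that are words.

Let $\Phi_\sigma(t)$ be the transition matrix of $\dot x=A_\sigma x$ from $0$ to $t$, and let $\Phi_w=\Phi_w(|w|)$. A family of subspaces is *invariant* if every $\Phi_w$ maps it into itself. The set
$$Z_\sigma(K)=\{t>0:\ D_i\Phi_\sigma(t)K=\{0\}\text{ for some }i\in\sigma[t]\}$$
is closed in $(0,\infty)$.

**Definition 1.** A subspace $K$ is *hidden* if, for every admissible $\sigma$, the set $Z_\sigma(K)$ meets every interval $[r,r+h]$ with $r>0$. The family of hidden subspaces is $\mathcal H_h$, and
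$$\mathcal V_h=\{K+\mathbb Rx:\ K\in\mathcal H_h,\ x\in\mathbb R^n\}.$$

The definition refers only to open-loop signals. The zero subspace is hidden, and so is every subspace of a hidden subspace. Sums of hidden subspaces need not be hidden: in Example 1, every line of the plane can be hidden, although the plane itself is not.

The *exposure* of $K$ by a word $w$ is
$$\mathcal E_w(K)=\sup_{0<r<|w|-h}\ \ \min_{t\in[r,r+h],\ i\in w[t]}\|D_i\|_{\Phi_w(t)K},$$
with $\mathcal E_w=0$ if $|w|\le h$. For $d=0,\dots,n$, we also use the compact set
$$\mathcal F_d=\{(K,V):\ \dim K=d,\ K\subseteq V,\ \dim V\le d+1\}.$$

**Lemma 1.** The function $\mathcal E_w$ is Lipschitz on $\mathrm{Gr}$, with constant $\bar D\mathrm e^{2a|w|}$. A subspace $K$ is hidden if and only if $\mathcal E_w(K)=0$ for all $w$. The families $\mathcal H_h$ and $\mathcal V_h$ are compact and invariant.

*Proof.* Since $\|\Phi_w(t)^{\pm1}\|\le\mathrm e^{at}$, every unit vector of $\Phi_w(t)K$ is within distance $\mathrm e^{2at}\|\mathbb P_K-\mathbb P_{K'}\|$ of $\Phi_w(t)K'$. The first claim follows from (1).

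The minimum defining $\mathcal E_w$ is that of a continuous function over a compact set of pairs $(t,i)$. It is therefore positive exactly when $[r,r+h]$ misses $Z_w(K)$. This proves the second claim, and shows that $\mathcal H_h$ is closed. The family $\mathcal V_h$ is a projection of the compact set $\{(K,V)\in\bigcup_d\mathcal F_d:K\in\mathcal H_h\}$, so it is compact.

Finally, let $K$ be hidden. Applying Definition 1 to $w$ followed by an arbitrary admissible signal shows that $\Phi_wK$ is hidden. Invariance of both families follows. ∎

Define the *contraction rate* of a subspace by
$$\rho(V)=\sup\Big\{\beta\in\mathbb R:\ \inf_w\mathrm e^{\beta|w|}\|\Phi_w\|_V=0\Big\},$$
which lies in $[-a,a]$ for $V\ne\{0\}$, and set
$$\alpha^*(h)=\inf_{V\in\mathcal V_h}\rho(V),\qquad \rho_d=\inf_{\dim V=d}\rho(V).\tag{3}$$
Enlarging $V$ cannot increase $\rho(V)$, and $\mathcal V_h$ contains all lines. Hence $\rho_n\le\alpha^*(h)\le\rho_1$. The upper value is the state-feedback rate, obtained for $D_i=I_n$. The lower value is the open-loop rate, obtained for $D_i=0$. If $uw$ denotes $u$ followed by $w$, then
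$$\|\Phi_{uw}\|_V\le\|\Phi_w\|_{\Phi_uV}\|\Phi_u\|_V,\qquad\text{whence}\quad \rho(V)\ge\rho(\Phi_uV).\tag{4}$$

**Lemma 2.** Let $\mathcal V\subseteq\mathrm{Gr}$ be compact and invariant. Then $\alpha<\inf_{\mathcal V}\rho$ if and only if every $V\in\mathcal V$ admits a word with $\|\Phi_w\|_V<\mathrm e^{-\alpha|w|}$.

*Proof.* Necessity follows from the definition of $\rho$. Conversely, the open sets $\{V:\|\Phi_w\|_V<\mathrm e^{-\beta|w|}\}$, indexed by words $w$ and numbers $\beta>\alpha$, cover $\mathcal V$. Let $\beta$ be the smallest number occurring in a finite subcover. By invariance and (4), every $V\in\mathcal V$ admits arbitrarily long words with $\|\Phi_w\|_V\le\mathrm e^{-\beta|w|}$. Thus $\rho(V)\ge\beta$. ∎

### 3.2 Observer design

The observer state consists of an estimate $\varphi$ and a subspace $K$ of directions not yet measured. A *reset* sets $(\varphi,K)=(0,\mathbb R^n)$. Between resets and corrections, $\dot\varphi=A_\sigma\varphi$, and $K$ is transported by the same linear flow.

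Fix $\delta>0$. A *correction* may be made at a sampling instant where $\|D_{i_k}\|_K>\delta$. Choose a unit vector $u\in\mathbb R^m$ such that $g=\mathbb P_KD_{i_k}^\top u$ has norm $\|D_{i_k}\|_K$, and set
$$L=\frac{gu^\top}{\|g\|^2},\qquad \varphi^+=\varphi+L(y_k-D_{i_k}\varphi),\qquad K^+=K\cap g^\perp.\tag{5}$$
Each correction lowers $\dim K$ by one. This is a deterministic version of the rank-reducing update used for diffuse initial conditions in Kalman filtering (Koopman, 1997).

Let $e=x-\varphi$, $p=\theta b_\sigma+f_\sigma(x)$ and $G=(1+\bar D/\delta)^n$.

**Lemma 3.** Suppose that the latest reset up to time $t$ occurred at $c$, and that $\|p\|\le\bar p$ on $[c,t]$. Then
$$\begin{aligned}
\operatorname{dist}(e(t),K(t))&\le G\mathrm e^{a(t-c)}\big((t-c)\bar p+n\bar v/\delta\big),\\
\|e(t)\|&\le G\mathrm e^{a(t-c)}\big(\|x(c)\|+(t-c)\bar p+n\bar v/\delta\big).
\end{aligned}$$

*Proof.* Let $\eta$ stand for either $\operatorname{dist}(e,K)$ or $\|e\|$. Its value at $c$ is $0$ or $\|x(c)\|$, respectively. On an interval $[s,s']$ without corrections, $\dot e=A_\sigma e+p$, so
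$$\eta(s')\le\mathrm e^{a(s'-s)}\big(\eta(s)+(s'-s)\bar p\big).$$
At a correction, $e^+=(I_n-LD_{i_k})e-Lv_k$ and $\|L\|\le1/\delta$. For $\xi\in K$, we have $(I_n-LD_{i_k})\xi=\xi-gg^\top\xi/\|g\|^2\in K^+$. Hence, in both cases,
$$\eta^+\le(1+\bar D/\delta)\eta+\bar v/\delta.$$
At most $n$ corrections follow a reset, and the bounds result. ∎

### 3.3 Proposed switching strategy

A *library of rate* $\alpha\ge0$ consists of a number $\delta>0$ and finite ordered sets $\mathcal C_d$, $\mathcal P_d$ of *contracting* and *probing* words, $d=0,\dots,n$, with the following property. Put
$$R_n=0,\qquad R_{d-1}=R_d+\max_{w\in\mathcal P_d}|w|,$$
where $\max\emptyset=0$. Then every $(K,V)\in\mathcal F_d$ satisfies at least one of
$$\|\Phi_w\|_V<\tfrac14\mathrm e^{-\alpha|w|-(a+\alpha)R_d}\quad\text{for some }w\in\mathcal C_d,\tag{6a}$$
$$\mathcal E_w(K)>\delta\quad\text{for some }w\in\mathcal P_d.\tag{6b}$$

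Given a library, the switching law repeats the following *cycle*, starting at $t=0$.

- **(S0)** Reset the observer.
- **(S1)** Let $d=\dim K$ and $V=K+\mathbb R\varphi$. If (6a) holds, apply the first word satisfying it, make no correction, and then return to (S0).
- **(S2)** Otherwise, apply the first word satisfying (6b). Make one correction, at the first sampling instant in the interior of this word at which $\|D_{i_k}\|_K>\delta$. When the word ends, return to (S1).

Every closed interval of length $h$ contains a sampling instant, so (6b) guarantees that the correction in (S2) takes place. A sample affects the signal only after the current word has ended, so this is a switching law in the sense of Section 2.

Step (S1) is reached with $\dim K=d$ at most $R_d$ time units after the reset, and (6b) is impossible for $d=0$. Consequently, each cycle lasts at least $T$ and at most
$$\Lambda=\max\{R_d+|w|:\ 0\le d\le n,\ w\in\mathcal C_d\}.$$
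We associate with the library the constants
$$\begin{gathered}
\kappa^*=\frac{\mathrm e^{-(2a+\alpha)\Lambda}}{16G\Lambda},\qquad \bar\alpha=\alpha+\frac{\ln2}{\Lambda},\qquad M=4G\mathrm e^{(a+\alpha)\Lambda},\\
\Delta=G\mathrm e^{a\Lambda}\big(4\Lambda\theta\bar b+n\bar v/\delta\big),\qquad B=5G\mathrm e^{a\Lambda}\Delta.
\end{gathered}\tag{7}$$

**Theorem 1.** For any matrices $A_i,D_i$, any $T,h>0$ and any $\alpha\ge0$, the following are equivalent.

- **(a)** Some switching law gives $\mathrm e^{\alpha t}x(t)\to0$ for the nominal system, for every $x_0$ and every sampling pattern.
- **(b)** For every hidden $K$ and every $x\in\mathbb R^n$, some word satisfies $\|\Phi_w\|_{K+\mathbb Rx}<\mathrm e^{-\alpha|w|}$.
- **(c)** $\alpha<\alpha^*(h)$.
- **(d)** A library of rate $\alpha$ exists.

Given such a library, let Assumption 1 hold with $\kappa\le\kappa^*$. Then the law (S0)–(S2), applied to (2), has the following properties for every $x_0$ and every sampling pattern.

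**I.** For all $t\ge0$,
$$\max\{\|x(t)\|,\|e(t)\|\}\le M\mathrm e^{-\bar\alpha t}\|x_0\|+B.\tag{8}$$
This gives global exponential stability if $\theta=\bar v=0$, and the ultimate bound $B$ otherwise.

**II.** For all $t>0$,
$$|J(t)-\hat J(t)|\le3\|C\|^2\Big(\frac{M\|x_0\|}{\sqrt{2\bar\alpha t}}+B\Big)^2.\tag{9}$$

**Remark 2.** Statement (a) requires no uniformity in $x_0$ or in the sampling. For $\alpha=0$, the theorem therefore shows that mere convergence of the nominal system, under any law, implies that robust exponential stabilisation is possible.

*Proof.* Lemmas 1 and 2 give (b)⇔(c).

**(a)⇒(b).** Fix a law as in (a), a hidden $K$ and a vector $x$. We construct a sampling pattern under which a whole affine subspace of initial states produces the same data.

The sample at $s_0=0$ is treated first. By Definition 1, applied to the constant signal $i_0$, there is $r\ge T$ with $D_{i_0}\mathrm e^{A_{i_0}r}K=\{0\}$. Put $K'=\mathrm e^{A_{i_0}r}K$ and $x'=\mathrm e^{A_{i_0}r}x$. Then $K'$ is hidden and $D_{i_0}K'=\{0\}$.

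Run the nominal closed loop from $x'$. Suppose that the samples up to $s_k$ have been taken, so that $\sigma_k$ is determined. The set $Z_{\sigma_k}(K')$ meets $(s_k,s_k+h]$. Otherwise, being closed, it would miss $[s_k+\epsilon,s_k+h+\epsilon]$ for small $\epsilon>0$. Define
$$s_{k+1}=\max\big(Z_{\sigma_k}(K')\cap(s_k,s_k+h]\big),\tag{10}$$
and choose $i_{k+1}\in\sigma_k[s_{k+1}]$ with $D_{i_{k+1}}\Phi_{\sigma_k}(s_{k+1})K'=\{0\}$. The applied signal $\sigma$ equals $\sigma_k$ on $[0,s_{k+1})$.

We must check that $s_k\to\infty$. Suppose that $s_k\uparrow s<\infty$. By the dwell-time constraint, $\sigma$ equals a constant $i$ on $[s_q,s)$ for some $q$. For $k\ge q$, the schedule $\sigma_k$ has no switch at $s_{k+1}$, since that switch would have been executed. Hence $i_{k+1}=i$, and $\sigma_k=i$ from $s_q$ until slightly after $s_{k+1}$. The analytic function
$$t\mapsto D_i\mathrm e^{A_i(t-s_q)}\Phi_\sigma(s_q)\mathbb P_{K'}$$
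then has zeros accumulating at $s$, so it vanishes identically. Therefore $Z_{\sigma_k}(K')$ contains a neighbourhood of $s_{k+1}$. By (10), $s_{k+1}=s_k+h$ for all $k\ge q$, a contradiction.

Under this pattern, induction on $k$ shows that all initial states in $x'+K'$ produce the same data and the same schedules. By (a), $\mathrm e^{\alpha t}\Phi_\sigma(t)\xi\to0$ for all $\xi\in x'+K'$. These vectors span $K'+\mathbb Rx'$, so
$$\mathrm e^{\alpha t}\|\Phi_\sigma(t)\|_{K'+\mathbb Rx'}\to0.$$
By (4), the word $(i_0,r)$ followed by a sufficiently long initial word of $\sigma$ satisfies (b).

**(c)⇒(d).** We choose $\mathcal C_d$ and $\mathcal P_d$ for $d=n,n-1,\dots,0$, in this order. At stage $d$, the number $R_d$ is already fixed.

Let $(K,V)\in\mathcal F_d$. If $K$ is hidden, then $V\in\mathcal V_h$ and $\rho(V)>\alpha$. Thus $\inf_w\mathrm e^{\alpha|w|}\|\Phi_w\|_V=0$, and some word satisfies the inequality in (6a). If $K$ is not hidden, Lemma 1 gives a word $w$ and $\delta'>0$ with $\mathcal E_w(K)>\delta'$. In either case, the inequality persists on a neighbourhood of $(K,V)$.

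Finitely many of these neighbourhoods cover $\mathcal F_d$, and their words form $\mathcal C_d$ and $\mathcal P_d$. This determines $R_{d-1}$. At the end, let $\delta$ be the least of the selected numbers $\delta'$, or $1$ if there are none.

**(d)⇒I.** Consider a cycle $[c,c+\lambda)$, and let $\bar p$ be the supremum of $\|p\|$ over it. Throughout the cycle,
$$\|x(t)\|\le\mathrm e^{a(t-c)}\big(\|x(c)\|+(t-c)\bar p\big).\tag{11}$$
Since $\|p\|\le\kappa\|x\|+\theta\bar b$ and $\kappa\Lambda\mathrm e^{a\Lambda}\le\frac12$, it follows that
$$\bar p\le2\kappa\mathrm e^{a\Lambda}\|x(c)\|+2\theta\bar b.\tag{12}$$
In particular, $\Lambda\bar p\le\|x(c)\|+2\Lambda\theta\bar b$. Lemma 3 and (11) now give
$$\max\{\|x(t)\|,\|e(t)\|\}\le2G\mathrm e^{a\Lambda}\|x(c)\|+\Delta,\qquad t\in[c,c+\lambda).\tag{13}$$

Let the contracting word $w\in\mathcal C_d$ start at time $c+r$, so that $r\le R_d$ and $\lambda=r+|w|$. At that time $V=K+\mathbb R\varphi$, and hence $\operatorname{dist}(x,V)\le\operatorname{dist}(e,K)$. Variation of constants, (1) and Lemma 3 yield
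$$\|x(c+\lambda)\|\le\|\Phi_w\|_V\|x(c+r)\|+G\mathrm e^{a\lambda}\big(r\bar p+n\bar v/\delta\big)+|w|\mathrm e^{a|w|}\bar p.$$
By (6a), $\mathrm e^{ar}\|\Phi_w\|_V\le\frac14\mathrm e^{-\alpha\lambda}$. Using (11), we obtain
$$\|x(c+\lambda)\|\le\tfrac14\mathrm e^{-\alpha\lambda}\|x(c)\|+G\mathrm e^{a\Lambda}\big(2\Lambda\bar p+n\bar v/\delta\big).$$
Insert (12), and note that $\kappa\le\kappa^*$ means $4G\Lambda\kappa\mathrm e^{2a\Lambda}\le\frac14\mathrm e^{-\alpha\Lambda}$. This gives
$$\|x(c+\lambda)\|\le\tfrac12\mathrm e^{-\alpha\lambda}\|x(c)\|+\Delta.$$
The factor $\frac12\mathrm e^{-\alpha\lambda}$ is at most $\min\{\frac12,\mathrm e^{-\bar\alpha\lambda}\}$. Therefore $\|x(c)\|\le\mathrm e^{-\bar\alpha c}\|x_0\|+2\Delta$ at every reset time $c$. Substituting into (13), and using $\mathrm e^{\bar\alpha\Lambda}=2\mathrm e^{\alpha\Lambda}$, proves (8). Since $\bar\alpha>\alpha$, this also proves **(d)⇒(a)**.

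**I⇒II.** We have $\|Cx\|^2-\|C\varphi\|^2=2(Cx)^\top Ce-\|Ce\|^2$. By (8), its modulus at time $s$ is at most $3\|C\|^2(M\mathrm e^{-\bar\alpha s}\|x_0\|+B)^2$. Averaging over $[0,t]$ and applying Minkowski's inequality gives (9). ∎

**Remark 3.** It would not suffice to probe until $K$ is hidden. Subspaces close to $\mathcal H_h$ may need arbitrarily long probing or arbitrarily large gains. The law instead contracts such subspaces without measuring them. This is consistent because the contraction demanded at dimension $d$ depends only on the probing at higher dimensions.

## 4. Feasibility guarantees and the optimal rate

A candidate library can be checked on a finite grid of each $\mathcal F_d$. Indeed, the inequalities (6) are strict, and their left-hand sides are Lipschitz with the known constants $\mathrm e^{a|w|}$ and $\bar D\mathrm e^{2a|w|}$. We now describe $\mathcal H_h$ and $\alpha^*(h)$ in terms of the system matrices.

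### 4.1 Alias-free modes

We call mode $i$ *alias-free* if every function $t\mapsto D_i\mathrm e^{A_it}\xi$ that has a zero in each interval $[r,r+h]$, $r>0$, vanishes identically. Let $\omega_i$ be the largest imaginary part of an eigenvalue of $A_i$. Let $E_{i,\lambda}$ be the real spectral subspace of $A_i$ for the eigenvalues with real part $\lambda$.

**Lemma 4.** Mode $i$ is alias-free in each of the following cases:

1. $h\omega_i<\pi$;
2. $A_i$ is diagonalisable over $\mathbb C$, and $D_i$ is injective on every $E_{i,\lambda}$.

*Proof.* In the first case, we use a classical bound for exponential polynomials (see Wang et al., 2011): a component of $D_i\mathrm e^{A_it}\xi$ that is not identically zero has at most $2(n-1)+\omega_i\tau/\pi$ zeros in $[0,\tau]$. Choose $h'>h$ with $h'\omega_i<\pi$. A zero in each of the disjoint intervals $(jh',(j+1)h')$ would violate this bound for large $\tau$.

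In the second case, let $\xi\ne0$. Let $\xi_\lambda\in E_{i,\lambda}$ be its *dominant component*, that is, its nonzero component with the largest $\lambda$. Then $\mathrm e^{-\lambda t}\|D_i\mathrm e^{A_it}\xi_\lambda\|$ is bounded away from zero, while the other components contribute $o(\mathrm e^{\lambda t})$. So there are no zeros for large $t$. ∎

For $\mathcal I\subseteq[\ell]$, let $N_{\mathcal I}$ be the largest subspace of $\bigcap_{i\in\mathcal I}\ker D_i$ that is invariant under all of $A_1,\dots,A_\ell$. Then $N=N_{[\ell]}$ is the usual unobservable subspace of the switched system (Sun and Ge, 2005). Set
$$\alpha_0=\inf_{x\in\mathbb R^n}\rho(N+\mathbb Rx).$$
If $N=\{0\}$, then $\alpha_0=\rho_1$.

**Theorem 2.** Suppose that $N_{\mathcal I}=N$ for some set $\mathcal I$ of alias-free modes. This holds if $h\max_i\omega_i<\pi$, and also if a single mode is both observable and alias-free. Then the hidden subspaces are exactly the subspaces of $N$, and
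$$\alpha^*(h)=\alpha_0.$$
Moreover, if $\alpha\ge\alpha_0$, no causal deterministic law with dwell time $T$ achieves $\mathrm e^{\alpha t}x(t)\to0$ for all initial states of the nominal system, even if it reads all outputs $D_jx(t)$ continuously.

*Proof.* Subspaces of $N$ are clearly hidden. Let $S$ be the span of all hidden subspaces. By Lemma 1, $\mathrm e^{A_j\tau}S=S$ for all $j$ and all $\tau\ge T$. Differentiating in $\tau$ gives $A_jS\subseteq S$. For $i\in\mathcal I$, Definition 1 with the constant signal $i$ gives $D_iK=\{0\}$ for every hidden $K$. Thus $S\subseteq N_{\mathcal I}=N$. The formula for $\alpha^*(h)$ follows from the monotonicity of $\rho$.

For the last claim, all initial states in $x+N$ generate the same outputs, and so receive the same signal. Convergence at rate $\alpha$ then provides a word with $\|\Phi_w\|_{N+\mathbb Rx}<\mathrm e^{-\alpha|w|}$. The family $\{N+\mathbb Rx:x\in\mathbb R^n\}$ is compact and invariant, so $\alpha<\alpha_0$ by Lemma 2. ∎

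Thus either no amount of output information allows stabilisation, or every $h<\pi/\max_i\omega_i$ does, whatever the ratio of $h$ to $T$. Example 1 shows that the constant $\pi$ cannot be increased.

### 4.2 Generic systems

Let $d_h$ be the largest dimension of a hidden subspace. The next proof adapts the argument for uniqueness of invariant control sets on flag manifolds (San Martin and Tonelli, 1995).

**Proposition 1.** If $I_n,A_1,\dots,A_\ell$ generate $\mathbb R^{n\times n}$ as a Lie algebra, then $\alpha^*(h)=\rho_d$, where $d=\min\{d_h+1,n\}$.

*Proof.* All members of $\mathcal V_h$ have dimension at most $d$, so $\alpha^*(h)\ge\rho_d$.

By the accessibility theorem (Sussmann and Jurdjevic, 1972), the Lie algebra condition implies that some map
$$(\tau_0,\dots,\tau_r)\mapsto\mathrm e^{\tau_0}\mathrm e^{A_{j_r}\tau_r}\cdots\mathrm e^{A_{j_1}\tau_1}$$
has rank $n^2$ at some point. By analyticity, it also has this rank at a point with $\tau_1,\dots,\tau_r>T$. Hence the semigroup $\mathcal S$ of positive multiples of the matrices $\Phi_w$ has nonempty interior $\mathcal S^\circ$, which is again a semigroup.

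By density, $\mathcal S^\circ$ contains a matrix whose eigenvalues have arguments in $\pi\mathbb Q$. Taking a power and perturbing it slightly, we obtain $F\in\mathcal S^\circ$ with $n$ distinct positive eigenvalues. Let $V_+$ be spanned by the eigenvectors of the $d$ largest ones, and $V_-$ by the others.

For any $V$ of dimension $d$, the set $\mathcal S^\circ V$ is open in $\mathrm{Gr}$. It therefore contains a complement $V'$ of $V_-$, and $F^kV'\to V_+$. So $V_+$ lies in the closure of every such orbit $\mathcal SV$. Choosing $V\in\mathcal V_h$ and using Lemma 1, we get $V_+\in\mathcal V_h$.

It follows that $\mathcal V_h$ contains $\mathcal S^\circ V_+$, which is a neighbourhood of $FV_+=V_+$. Hence every $V$ of dimension $d$ satisfies $\Phi_wV\in\mathcal V_h$ for some word $w$. By (4), $\rho(V)\ge\alpha^*(h)$. ∎

**Theorem 3.** Let $n,\ell\ge2$. For Lebesgue-almost every $(A_i,D_i)_{i\in[\ell]}$ and every $T>0$, the following hold.

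**I.** If $m\ge2$, then $\alpha^*(h)=\rho_1$ for all $h>0$.

**II.** If $m=1$, there is $h_c\in[\max_i(\pi/\omega_i),\infty]$ such that $\alpha^*(h)=\rho_1$ for $h<h_c$ and $\alpha^*(h)=\rho_2$ for $h\ge h_c$. Here $\pi/0=\infty$.

*Proof.* Almost every $A_i$ has simple eigenvalues, which share a real part only when conjugate, and whose positive imaginary parts have pairwise irrational ratios. In particular, $\dim E_{i,\lambda}\le2$. For almost every $D_i$, the pair $(A_i,D_i)$ is observable and, if $m\ge2$, $D_i$ is injective on each $E_{i,\lambda}$. Part I follows from Lemma 4 and Theorem 2.

The hypothesis of Proposition 1 holds outside a proper algebraic set. Indeed, it holds for $A_1=\operatorname{diag}(2,4,\dots,2^n)$ and $A_2$ the all-ones matrix: by a Vandermonde argument, the iterated brackets of $A_1$ with $A_2$ span all matrices with zero diagonal, and these generate all traceless matrices.

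Let $m=1$. We claim that no plane $K$ is hidden. Choose a basis $\xi,\xi'$ of $K$ whose dominant components with respect to $A_1$ are linearly independent; if necessary, subtract a multiple of $\xi$ from $\xi'$. By observability,
$$D_1\mathrm e^{A_1t}\xi=\mathrm e^{\lambda t}\big(g(t)+o(1)\big),\qquad D_1\mathrm e^{A_1t}\xi'=\mathrm e^{\lambda't}\big(\tilde g(t)+o(1)\big),$$
where each of $g,\tilde g$ is a nonzero constant or a nonzero sinusoid. If $K$ were hidden, these two outputs would have a common zero in every window of length $h$. There are three cases.

- If $g$ or $\tilde g$ is constant, there are no common zeros for large $t$.
- If $\lambda=\lambda'$, then $g$ and $\tilde g$ are independent sinusoids of the same frequency. So $g^2+\tilde g^2$ is bounded away from zero, with the same conclusion.
- Otherwise, their frequencies $\omega,\omega'$ have irrational ratio. Choose common zeros $r_j\to\infty$ and $r_j'\in[r_j+h,r_j+2h]$. Any limit point of $r_j'-r_j$ is a positive integer multiple of both $\pi/\omega$ and $\pi/\omega'$, which is impossible.

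Thus $d_h\le1$. The families $\mathcal H_h$ increase with $h$. Let $h_c=\inf\{h:d_h=1\}$. By Lemma 4 and Theorem 2, $h_c\ge\pi/\omega_i$ for each $i$. If $h_c<\infty$, closedness of the sets $Z_\sigma(K)$ gives $\mathcal H_{h_c}=\bigcap_{h>h_c}\mathcal H_h$. By compactness, this intersection contains a line. So $d_h=1$ exactly when $h\ge h_c$, and Proposition 1 gives Part II. ∎

### 4.3 Relation to the Lyapunov-Metzler conditions

We recall the hypotheses of Katz et al. (2025). Given $\zeta>0$ and $X_i\succ0$, let $P_i(\tau)\succ0$ solve
$$-\dot P_i=A_i^\top P_i+P_iA_i+C^\top C+2\zeta P_i\ \text{ on }[0,T],\qquad P_i(\tau)=X_i\ \text{ for }\tau\ge T.\tag{14}$$
Their Lyapunov-Metzler inequality requires, for some $\Pi_{ij}\ge0$, $j\neq i$,
$$A_i^\top X_i+X_iA_i+\sum_{j\ne i}\Pi_{ij}\big(P_j(0)-X_i\big)+C^\top C+2\zeta X_i\prec0,\qquad i\in[\ell].\tag{15}$$

Their LMIs $\Psi_i(\tau)\prec0$ involve a rate $\alpha>0$, a Lipschitz constant that we call $\kappa_0>0$, gains $L_i$, a matrix $Q\succ0$ and a scalar $\gamma>0$. Delete the third block row and column of $\Psi_i$, and drop the positive semidefinite term proportional to $h^2$. With $\mu=\zeta-\alpha$, $U_i=A_i-L_iD_i$ and $P=P_i(\tau)$, this gives
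$$\begin{aligned}
&2\psi^\top PL_iD_ie+2e^\top Q(U_ie+p)+2\alpha e^\top Qe\\
&\qquad\le2\mu\psi^\top P\psi-\gamma\kappa_0^2\|\psi+e\|^2+\gamma\|p\|^2
\end{aligned}\tag{16}$$
for all $i$, $\tau$ and $\psi,e,p\in\mathbb R^n$. We use only this consequence. Taking $e=p=0$ shows that $2\mu P\succeq\gamma\kappa_0^2I_n$, and in particular $\mu>0$.

For $\alpha\in[0,\zeta]$, we define a signal that uses no measurements. Start in any mode, write $P(t)=P_{\sigma(t)}(t-t_k)$ on $[t_k,t_{k+1})$, and solve
$$\dot\Sigma=A_\sigma\Sigma+\Sigma A_\sigma^\top+(\zeta+\alpha)\Sigma+\mu P^{-1},\qquad \Sigma(0)=P(0)^{-1}.\tag{17}$$
If $\sigma(t_k)=i$, let $t_{k+1}$ be the first $t\ge t_k+T$ at which $\operatorname{tr}(P_j(0)\Sigma)\le\operatorname{tr}(X_i\Sigma)$ for some $j\ne i$, and switch to such a $j$. If there is no such time, remain in mode $i$.

**Theorem 4.** Suppose that (15) holds.

**I.** Then $\rho_n\ge\zeta$. Hence the conditions of Theorem 1 hold for every $\alpha\in[0,\zeta)$, every $h$ and arbitrary $D_i$.

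**II.** Suppose also that (16) holds with $\alpha>0$. Let $\nu=2\sqrt n+1$, and let Assumption 1 hold with $\kappa<\kappa_0/\nu$. Under the signal defined by (17), every solution of (2) satisfies
$$\|x(t)\|^2\le c_1\left(\mathrm e^{-2\alpha t}x_0^\top Qx_0+\frac{\gamma\theta\bar b^2}{2\alpha(1-\nu^2\kappa^2/\kappa_0^2)}\right),$$
where $c_1=\nu\sqrt n\,\max_{i,\tau}\|P_i(\tau)^{-1}\|+\|Q^{-1}\|$.

*Proof.* Equation (17) preserves $\Sigma\succ0$. Between switches,
$$\operatorname{tr}\big((\dot P+A_\sigma^\top P+PA_\sigma)\Sigma\big)\le-2\zeta\operatorname{tr}(P\Sigma).$$
On $[t_k,t_k+T)$, this follows from (14). On $[t_k+T,t_{k+1})$, it follows from (15), because $\operatorname{tr}((P_j(0)-X_i)\Sigma)>0$ there for all $j\ne i$.

Thus $F=\operatorname{tr}(P\Sigma)$ satisfies $\dot F\le-\mu F+\mu n$. It has no upward jumps, and $F(0)=n$. Therefore $F\le n$, which implies
$$\Sigma(t)^{-1}\succeq P(t)/n.\tag{18}$$
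For $\alpha=\zeta$, we have $\Sigma(t)=\mathrm e^{2\zeta t}\Phi_\sigma(t)\Sigma(0)\Phi_\sigma(t)^\top$. By (18), $\mathrm e^{\zeta t}\|\Phi_\sigma(t)\|$ is bounded, which proves Part I.

For Part II, decompose $x=\varphi+e$, for the analysis only, through
$$\dot\varphi=A_\sigma\varphi+L_\sigma D_\sigma e,\qquad \dot e=U_\sigma e+p,\qquad \varphi(0)=0,\quad e(0)=x_0.$$
Let $c=\sqrt n/\nu<\frac12$ and $\mathcal L=c\,\varphi^\top\Sigma^{-1}\varphi+e^\top Qe$. This function is locally absolutely continuous. With $\psi=cP^{-1}\Sigma^{-1}\varphi$, equation (17) gives, almost everywhere,
$$\begin{aligned}
\dot{\mathcal L}+2\alpha\mathcal L={}&-c\mu\varphi^\top\Sigma^{-1}\varphi-\frac\mu c\psi^\top P\psi\\
&+2\psi^\top PL_\sigma D_\sigma e+2e^\top Q(U_\sigma e+p)+2\alpha e^\top Qe.
\end{aligned}$$
Using (16), (18) and $2\mu P\succeq\gamma\kappa_0^2I_n$, we obtain
$$\dot{\mathcal L}+2\alpha\mathcal L\le\gamma\|p\|^2-\gamma\kappa_0^2\Big[\frac c{2n}\|\varphi\|^2+\frac{1-2c}{2c}\|\psi\|^2+\|\psi+e\|^2\Big].$$
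Now $x=\varphi-\psi+(\psi+e)$ and $\frac{2n}c+\frac{2c}{1-2c}+1=\nu^2$. By the Cauchy-Schwarz inequality, the bracket is at least $\|x\|^2/\nu^2$. Hence
$$\dot{\mathcal L}+2\alpha\mathcal L\le\gamma\max_{r\ge0}\Big[(\kappa r+\theta\bar b)^2-\frac{\kappa_0^2r^2}{\nu^2}\Big]=\frac{\gamma\theta\bar b^2}{1-\nu^2\kappa^2/\kappa_0^2}.$$
Finally, $\mathcal L(0)=x_0^\top Qx_0$, and $\|x\|^2\le c_1\mathcal L$ by (18) and the Cauchy-Schwarz inequality. Integration completes the proof. ∎

The theorem of Katz et al. (2025) thus applies only when $\rho_n>0$, that is, when the nominal system can be stabilised in open loop. Theorem 1 covers the whole region $\alpha^*(h)>0$.

## 5. Examples

In all three examples, $n=2$, $D_i=[1\ \ 0]$ and $\operatorname{tr}A_i\ge0$. Hence $\det\Phi_w\ge1$ and $\rho_2\le0$. By Theorem 4, inequality (15) is infeasible for every $\zeta>0$.

**Example 1. (Sharpness of the Nyquist-type bound.)** Consider an oscillator with switched stiffness, in the spirit of Artstein (1996):
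$$A_i=\begin{bmatrix}\epsilon&1\\-\omega_i^2&\epsilon\end{bmatrix},\qquad 0<\omega_1<\omega_2,\quad\epsilon>0.$$
Given any $T$, let $\tau_i\ge T$ be an odd multiple of $\pi/(2\omega_i)$. The word $(1,\tau_1),(2,\tau_2)$ multiplies vectors on the first axis by $\pm\mathrm e^{\epsilon(\tau_1+\tau_2)}\omega_1/\omega_2$. Mode 1 brings every line to that axis, so
$$\rho_1\ge\frac{\ln(\omega_2/\omega_1)}{\tau_1+\tau_2}-\epsilon.$$
Take $\epsilon$ small enough that this bound is positive. If $h<\pi/\omega_1$, mode 1 is observable and alias-free, and Theorem 2 gives $\alpha^*(h)=\rho_1>0$.

Now let $h\ge\pi/\omega_1$. Along any nominal trajectory, $q=\mathrm e^{-\epsilon t}x_1$ solves $\ddot q+\omega_\sigma^2q=0$. By Sturm's comparison theorem, $q$ vanishes in every closed interval of length $\pi/\omega_1$. Every line is hidden, so $\mathbb R^2\in\mathcal V_h$ and $\alpha^*(h)\le0$.

The system is therefore stabilisable if and only if $h<\pi/\omega_1$. Letting $\omega_2\downarrow\omega_1$ shows that the constant $\pi$ in Theorem 2 is optimal.

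**Example 2. (Switching overcomes aliasing.)** Let $q>1$, $T\ge\pi$ and
$$A_1=\begin{bmatrix}0&q\\-1/q&0\end{bmatrix},\qquad A_2=\begin{bmatrix}0&1/q\\-q&0\end{bmatrix}.$$
Under a constant mode, the zeros of $x_1$ are $\pi$ apart, so neither mode is alias-free for $h\ge\pi$. Applying mode 2 and then mode 1, each for an odd multiple of $\pi/2$, multiplies vectors on the second axis by $\pm q^{-2}$. As before, $\rho_1>0$.

Since $T\ge\pi$, at most one switch lies strictly between consecutive zeros of $x_1$. Starting from a zero, the slope $r=x_2/x_1$ is reached after time $\psi_1=\operatorname{arccot}(qr)$ in mode 1, and $\psi_2=\operatorname{arccot}(r/q)$ in mode 2. A switch from $i$ to $j$ at slope $r$ thus produces a gap $\pi+\psi_i-\psi_j$ between zeros. The largest gap is obtained by switching from 2 to 1 at $r=1$, and equals
$$h_c=\frac\pi2+2\arctan q.$$
This gap can be produced from every nonzero initial state. So only $\{0\}$ is hidden when $h<h_c$, whereas every line is hidden when $h\ge h_c$.

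By Theorem 1, the system is stabilisable if and only if $h<h_c$. For $q=\sqrt3$, the threshold is $7\pi/6$, beyond the Nyquist limit of both modes.

**Example 3. (Failure of separation.)** Let
$$A_1=-A_2=\begin{bmatrix}-1&0\\0&1\end{bmatrix},\qquad A_3=-A_4=\begin{bmatrix}0&0\\1&0\end{bmatrix}.$$
The unobservable subspace $N$ is the second axis, which mode 2 contracts at rate $1$. A state with $x_1\ne0$ is brought to the first axis by modes 3 and 4, with durations $\tau_3,\tau_4\ge T$ such that $\tau_4-\tau_3=x_2/x_1$. Mode 1 then contracts it at rate $1$.

So the system is stabilisable by state feedback, and its unobservable part is stabilisable in open loop. Nevertheless, $\mathbb R^2\in\mathcal V_h$, and $\alpha^*(h)\le0$ for every $h$. The subspace $K$ and the vector $x$ in Theorem 1(b) must be contracted by the same word.

## 6. Concluding Discussion

We have characterised sampled-data output-feedback stabilisability of the nominal system by deterministic dwell-time switching, for every inter-sampling bound. We have also given a law that achieves every rate below the optimum, robustly with respect to small Lipschitz nonlinearities, affine terms and noise.

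Compared with Katz et al. (2025), Theorem 1 needs no observability of the modes, no common Lyapunov function for the error and no Lyapunov-Metzler inequality, and its restriction on $h$ is necessary. Their design retains two advantages. It is far cheaper to compute than a library, whose size we do not bound. It may also certify a larger Lipschitz constant: $\kappa^*$ in (7) is conservative, and Theorem 4 recovers their constant only up to the factor $2\sqrt n+1$.

Choosing among finitely many contracting words is the pathwise approach to state feedback (Sun and Ge, 2011; Fiacchini and Jungers, 2014). Lemma 2 extends it from vectors to subspaces. Wu and Sun (2013) drive a switching law by an observer, under observability and stabilisability hypotheses. Our criterion also covers unobservable systems, and sampling slow enough to cause aliasing.

The principle that indistinguishable states must be steered by a common input goes back to Sontag (1981). Alternating phases of observation and control are used by Shim and Teel (2003) and Brivadis and Sacchelli (2022). In our problem, indistinguishability depends on sampling instants that the controller cannot choose, and need not be an equivalence relation. This is why hidden subspaces and the induction on their dimension are needed. Savkin et al. (1999) obtain exact conditions for a different robust switching problem, through dynamic programming and a Riccati equation.

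Tanwani et al. (2013) and, more recently, Sakha and Kamalapurkar (2026) construct observers for switched systems with unobservable modes. There the switching signal is not designed to stabilise the plant. Cinto et al. (2026) treat practical stabilisation of switched affine systems under dwell time, using the full state and a Hurwitz convex combination of the modes.

Fiacchini et al. (2016) prove that discrete-time Lyapunov-Metzler inequalities imply periodic stabilisability. Part I of Theorem 4 is a dwell-time counterpart of that result. Covariance dynamics are used for switched systems by Fiacchini and Alamo (2022). Part II adds a robustness guarantee whose loss depends only on the dimension.

Open problems include the exact margin in $\kappa$, and the exact criterion for the output model of Remark 1 when the $D_i$ differ and the hypothesis of Theorem 2 fails.

## References

Artstein, Z. (1996). Examples of stabilization with hybrid feedback. In *Hybrid Systems III*, LNCS 1066. Springer.

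Brivadis, L. and Sacchelli, L. (2022). Output feedback stabilization of non-uniformly observable systems by means of a switched Kalman-like observer. arXiv:2211.08786.

Cinto, F., Vallarella, A.J., Haimovich, H., and Pellanda, P.C. (2026). Practical stabilization of switched affine systems under dwell time: from polytopic to p-norm Lyapunov functions. arXiv:2609.37840.

Fiacchini, M. and Alamo, T. (2022). Covariance control for discrete-time stochastic switched linear systems. *10th IFAC Symposium on Robust Control Design*, 139–144.

Fiacchini, M., Girard, A., and Jungers, M. (2016). On the stabilizability of discrete-time switched linear systems: novel conditions and comparisons. *IEEE Trans. Automat. Control*, 61.

Fiacchini, M. and Jungers, M. (2014). Necessary and sufficient condition for stabilizability of discrete-time linear switched systems: a set-theory approach. *Automatica*, 50.

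Geromel, J.C. and Colaneri, P. (2006). Stability and stabilization of continuous-time switched linear systems. *SIAM J. Control Optim.*, 45.

Geromel, J.C., Colaneri, P., and Bolzern, P. (2008). Dynamic output feedback control of switched linear systems. *IEEE Trans. Automat. Control*, 53.

Hetel, L. and Fridman, E. (2013). Robust sampled-data control of switched affine systems. *IEEE Trans. Automat. Control*, 58.

Jungers, R.M. and Mason, P. (2017). On feedback stabilization of linear switched systems via switching signal control. *SIAM J. Control Optim.*, 55, 1179–1198.

Katz, R., Russo, A., Incremona, G.P., Colaneri, P., and Giordano, G. (2025). Observer-based sampled-data stabilisation of switched systems with Lipschitz nonlinearities and dwell-time. arXiv:2511.01672.

Koopman, S.J. (1997). Exact initial Kalman filtering and smoothing for nonstationary time series models. *J. Amer. Statist. Assoc.*, 92.

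Liberzon, D. (2003). *Switching in Systems and Control*. Birkhäuser.

Russo, A., et al. (2025). Stabilization of switched affine systems with dwell-time constraint. arXiv:2411.12939.

San Martin, L.A.B. and Tonelli, P.A. (1995). Semigroup actions on homogeneous spaces. *Semigroup Forum*, 50.

Sakha, M.S. and Kamalapurkar, R. (2026). Switching observers for linear systems: beyond individual observability. arXiv:2608.10298.

Savkin, A.V., Skafidas, E., and Evans, R.J. (1999). Robust output feedback stabilizability via controller switching. *Automatica*, 35, 69–74.

Shim, H. and Teel, A.R. (2003). Asymptotic controllability and observability imply semiglobal practical asymptotic stabilizability by sampled-data output feedback. *Automatica*, 39.

Sontag, E.D. (1981). Conditions for abstract nonlinear regulation. *Information and Control*, 51.

Sun, Z. and Ge, S.S. (2005). *Switched Linear Systems: Control and Design*. Springer.

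Sun, Z. and Ge, S.S. (2011). *Stability Theory of Switched Dynamical Systems*. Springer.

Sussmann, H.J. and Jurdjevic, V. (1972). Controllability of nonlinear systems. *J. Differential Equations*, 12.

Tanwani, A., Shim, H., and Liberzon, D. (2013). Observability for switched linear systems: characterization and observer design. *IEEE Trans. Automat. Control*, 58.

Wang, L.Y., Li, C., Yin, G.G., Guo, L., and Xu, C.-Z. (2011). State observability and observers of linear-time-invariant systems under irregular sampling and sensor limitations. *IEEE Trans. Automat. Control*, 56.

Wu, J. and Sun, Z. (2013). Observer-driven switching stabilization of switched linear systems. *Automatica*, 49.
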